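# Ordering Commitment under Fixed Goal Selection: One Planner Within a Quasi-Polynomial of Every Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

Minton, Bresina, and Drummond proved that the search tree of one partial-order planner, UA, is never larger than that of the total-order planner TO. Yet UA can be factorially worse than other ways of committing to orderings. We present a planner, SP, that can be compared with all of them at once. The comparison covers propositional STRIPS problems and every strategy that represents TO's plans by partial orders while following TO's goal selection procedure. Such a strategy may use overlapping plans and need not be efficiently computable.

On every problem and to every depth, SP's tree is no larger than that of the best such strategy. SP generates its tree in time quasi-polynomial in that strategy's size and polynomial in the problem size. On some problems SP takes quasi-polynomial time although every such strategy has exponential size. Our bound on SP's cost per node is not polynomial, and cannot be unless P = NP. However, alternating SP with UA also retains UA's breadth-first running time, up to a constant factor.

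## 1. Introduction

The designer of a plan-space planner must decide how far to commit to an order of steps. Minton, Bresina, and Drummond (1994) gave this decision a rigorous basis. They showed that their planners satisfy $|tree_{UA}|\le|tree_{TO}|$ on every problem, and that UA needs only polynomial time per plan. They also showed that committing still less can enlarge the search space.

Their theorem compares two points in a large space of strategies, and UA can be far from the best point. Suppose that each of $d$ operators achieves its own goal, and that each requires and adds a proposition that is initially true. UA orders every pair of steps and generates $d!$ plans at depth $d$, although one unordered plan per level would do. This raises two questions. Can a single planner be guaranteed to do nearly as well as the strategy best suited to each problem? Can it sometimes do much better than all of them?

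We answer both questions affirmatively, for propositional operators, a fixed goal selection procedure, and breadth-first search. Let $s$ be the smallest number of partially ordered plans with which any strategy, in the sense of Section 3, can represent TO's search through depth $d$. Our planner has at most $s$ nodes through that depth. It generates them in time

$$2^{O(\log^2(d+2)\,\log^2 s)}$$

times a polynomial in the problem size. Against strategies whose plans do not overlap, $\log^2 s$ improves to $\log s$. To our knowledge, no earlier planner has a guarantee of this kind.

We first define the planner and compare search spaces, which is easy. We then bound the time cost, which is the substance of the result. Finally, we give an exponential separation from all ordering strategies and examine the limits on further improvement. The longer proofs are in Appendix A.

## 2. Background

Minton et al. isolated the effect of ordering commitment by giving UA and TO the same goal selection and operator selection. We keep that arrangement and let the treatment of orderings vary freely. Planners that choose their goals differently fall outside the comparison. So do planners that discard some of TO's plans, for example by protecting causal links. As in the earlier breadth-first analysis, we count the last level of the search in full.

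One might hope to compete with the best strategy by searching for a good sequence of before-or-after choices. Such choices can be exponentially wasteful. The question of which of $n$ unordered steps comes first is settled by $n$ disjoint partial orders. A tree of before-or-after choices that settles it has at least $2^{n-1}$ leaves, because the comparisons on each path must connect all $n$ steps. We therefore use a richer representation, in which partial orders may be subtracted as well as added.

## 3. Terminology

An operator has lists of preconditions, added propositions, and deleted propositions. Its deleted propositions are among its preconditions, and it does not also add them. A plan of *depth* $j$ has three kinds of steps:

- a step *start*, which adds the initial state;
- a step *finish*, which requires the goals;
- steps $1,\dots,j$, numbered in order of insertion.

The *writers* of a proposition $c$ are *start* and the steps that add or delete $c$. In a totally ordered plan, a precondition $c$ of step $v$ is *true* if the last writer of $c$ before $v$ adds it.

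Goal selection is performed by a deterministic polynomial-time procedure, `select-goal`. It knows the operators of the steps and asks distinct *questions* of the form "is precondition $c$ of step $v$ true?" It ends by naming a precondition that it found false, or by reporting success after finding all of them true. A function of the whole set of false preconditions, as used by Minton et al., asks every question. A priority rule stops at the first negative answer.

If `select-goal` names precondition $c$ of $v$, TO chooses an operator that adds $c$. It inserts the new step anywhere between $v$ and the last deleter of $c$ before $v$ (or *start*, if there is none). These are exactly the positions that make $c$ true at $v$.

UA likewise orders the new step between those two steps. Beyond that, it orders only *interacting* steps: one adds or deletes a precondition of the other, or one adds what the other deletes. Its plans are *unambiguous*, meaning that each precondition has the same truth value in all linearizations.

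The *history* of a TO plan is the sequence of answers and operator choices on the path to it, including the answers given for the plan itself. Let $S_h$ be the set of TO plans with history $h$. We write $L(U)$ for the set of linearizations of a partial order $U$.

An *ordering strategy* through depth $d$ assigns to each history $h$ of depth at most $d$ a set $\mathcal A_h$ of partial orders on its steps, such that

$$\bigcup_{U\in\mathcal A_h}L(U)=S_h .$$

Its *size* is $\sum_h|\mathcal A_h|$. It is *disjoint* if each of these unions is disjoint. In other words, a strategy accounts for all of TO's plans, and the linearizations of any one of its plans share a history. It may use unlimited lookahead, and it is not charged for intermediate plans.

TO is a disjoint strategy, and so is UA. Indeed, Minton et al. (1994, Appendix A) prove that the linearizations of UA's plans partition TO's plans. Since a UA plan and its ancestors are unambiguous, its linearizations share a history.

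## 4. A Third Planner

A *term* is a set $E$ of ordered pairs of steps. For a total order $T$, let $[E](T)$ be 1 if $x$ precedes $y$ for every $(x,y)\in E$, and 0 otherwise. A *signed sum* of *length* $M$ is an expression

$$\pm[E_1]\pm\dots\pm[E_M].$$

The planner SP (for "signed plans") has one node for each history $h$. The node stores a signed sum $F$ equal to the indicator function of $S_h$. The root has $F=[\emptyset]$, and its history consists of the answers for the initial plan.

SP uses one subroutine. Given an answer to a question, `filter` returns a signed sum for those orders represented by $F$ that give this answer. It returns the empty sum exactly when there are none.

> SP$(h,F)$
>
> 1. **Termination check:** If $h$ ends in success, return an order on which $F$ is nonzero.
> 2. **Goal selection:** Let $c$ be the precondition named at the end of $h$, and let $v$ be its step.
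> 3. **Operator selection:** Create a step from an operator that adds $c$, failing if none exists. *Choice point: every such operator.*
> 4. **Ordering:** Replace $F$ by `filter`($F$, "$c$ is true at $v$"). *No choice is made.*
> 5. **Goal updating:** Run `select-goal`. At each question, choose an answer for which `filter` returns a nonempty sum, and replace $F$ by that sum. *Choice point: every such answer.*
> 6. **Recursive invocation:** Call SP on the extended history and $F$.

Figure 1: The SP planning algorithm

On entry to Step 4, $F$ does not mention the new step, so it allows every position between *start* and *finish*. Step 4 keeps the positions that TO would use, and Step 5 divides the resulting plans by history. By induction, each node represents $S_h$ exactly.

## 5. Search Space Comparison

Fix a problem of size $\ell$, a procedure `select-goal`, and a depth $d\ge1$ that TO's tree reaches. Put $n=d+2$. Let $s$ be the least size of an ordering strategy through depth $d$, and let $s'$ be the least size of a disjoint one.

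**Search Space Theorem:** SP is sound, and under breadth-first search it finds a shortest solution whenever a solution exists. Through depth $d$,

$$|tree_{SP}|\le s\le s'\le|tree_{UA}|\le|tree_{TO}|.$$

**Proof:** SP represents exactly TO's plans at each depth, and TO's tree contains a shortest solution of any solvable problem (Minton et al., 1994, Appendix A.4). Every strategy needs at least one plan for each history, while SP has one node. The next two inequalities hold because disjoint strategies are strategies and UA is one of them. The last is the theorem of Minton et al. *Q.E.D.*

Grouping plans into fewer nodes achieves nothing by itself, since the cost may simply move inside the nodes. We next bound that cost in terms of $s$, even though SP is never shown the best strategy.

## 6. Time Cost Per Plan

**Time Cost Theorem:** In the setting of Section 5, SP deterministically generates its tree through depth $d$ within both of the time bounds

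$$\ell^{O(1)}\,2^{O(\log^2 n\,\log^2 s)}\qquad\text{and}\qquad \ell^{O(1)}\,(s')^{O(\log^2 n)}.$$

Since $n\le s+1$, the first bound is at most $\ell^{O(1)}2^{O(\log^4 s)}$. In the example of Section 1 we have $s'=d+1$. There SP takes time $2^{O(\log^3 d)}$, while UA generates $d!$ plans.

The earlier guarantee need not be given up. Run UA and SP breadth-first in alternation, and stop when either finds a solution or exhausts depth $d$. The combination meets both bounds above. It also generates only a subset of UA's plans, at a constant multiple of UA's cost.

The proof considers three operations on a function of total orders. For two unordered steps, we can put one first, put the other first, or glue them together and measure the *difference* made by swapping them. Roughly speaking, the *level* of a function is the number of well-chosen operations needed to make it vanish. We establish three facts.

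1. A signed sum of length $M\ge 1$ has level $O(\log 2M)$.
2. If a set and its complement are unions of $\gamma$ terms in all, the set has level $O(\log^2 2\gamma)$, however much the terms overlap.
3. If the output of `filter` has level at most $r\ge1$, it can be rebuilt as a sum of length $n^{O(r)}$, whatever the length of the input.

The third fact keeps the sums from growing as the search deepens. It leads to a cost per node of $\ell^{O(1)}2^{O(r\log^2 n)}$, and the first two facts bound $r$.

## 7. The Role of Subtraction

Subtraction also lets SP describe sets for which partial orders alone are inadequate.

**Separation Theorem:** For each $t\ge4$ there are a solvable problem and a priority rule for goal selection with the following properties.

- There are $O(t^2)$ operators, each with at most four propositions per list.
- SP's entire tree has $O(t^2)$ nodes and is generated in time $2^{O(\log^3t)}$.
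- Every ordering strategy has at least $2^{t-1}$ plans at a depth less than that of any solution.

In this problem a plan can fail in $t$ mutually exclusive ways, each described by one partial order. The surviving plans are obtained by subtracting $t$ terms, but covering them takes exponentially many partial orders.

## 8. Limits on Extending the Results

A *stage set* is the set of TO plans of some depth $j$ whose histories begin with a given record. The record consists of a history of depth $j-1$, an operator choice, and some initial answers (possibly none) at depth $j$. These are the sets that `filter` produces.

Let $m$ be the least positive integer such that every stage set has a signed sum of length at most $m$. By Section 6, SP's cost per node is $\ell^{O(1)}n^{O(\log n\,\log 2m)}$. This exponent is within a factor of $\log n$ of the best possible, in the following sense.

**Hardness Theorem:** There is a family of problems, with priority rules for goal selection and operators of unbounded size, on which SP's entire tree has polynomial size but solvability is NP-hard. Let $n$ and $m$ refer to the entire tree. Unless the Exponential Time Hypothesis (ETH) fails, no algorithm decides solvability on this family in time $\ell^{O(1)}n^{o(\log m)}$.

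Thus SP's tree cannot be generated in polynomial time per node unless P = NP. The ETH bound concerns $m$, which can be much smaller than $s$. We do not know whether a total time polynomial in $\ell$ and $s$ is attainable.

## 9. Related Work

The closest result is the theorem of Minton et al. (1994), whose framework we use. Barrett and Weld (1994) compare particular planners through the serializability of subgoals. McAllester and Rosenblitt (1991) remove redundancy by protecting causal links. Kambhampati, Knoblock, and Yang (1995) place these planners in a common framework and study their tradeoffs.

The idea of keeping ordering choices inside a node also predates this paper. Kambhampati and Yang (1996) and Nguyen and Kambhampati (2001) use disjunctive ordering constraints for this purpose, though without a time bound relative to the best strategy. Finding a smallest $\mathcal A_h$ is an instance of the poset cover problem, which is NP-hard in general (Heath & Nema, 2013). SP never solves that problem.

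Several of our techniques come from the study of Boolean functions. Ehrenfeucht and Haussler (1989) introduced the recursion that tries each branch with a reduced budget and continues on the one that remains. They also showed that short DNFs for a function and its complement yield a quasi-polynomial decision tree. Beame and Pitassi (1996) use a similar recursion for proof search. The example in Section 2 shows why decision trees are not enough for orders.

Our three operations correspond to the Shannon and Davio expansions of Kronecker decision diagrams (Drechsler et al., 1994). Differences across a hyperplane appear in Varchenko and Gelfand (1987). Filmus et al. (2024) study partitions into subcubes and test signed sums of subcubes for zero, following Raz and Shpilka (2005).

Our separation encodes the sink function of Chattopadhyay, Mande, and Sherif (2020). Chattopadhyay, Dahiya, and Lovett (2025) note that this function has short sums but large decision trees.

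## 10. Conclusions

For propositional problems with fixed goal selection, the comparison of UA with TO extends to a comparison of one planner with every ordering strategy. SP's tree is never larger than any of theirs, and its breadth-first time is quasi-polynomial in the smallest. On some problems its tree is exponentially smaller than all of them.

These results are asymptotic, and we make no claim about practical speed. It remains open whether the overhead can be made polynomial, and whether a comparable time guarantee holds under depth-first search.

## Appendix A. Proofs

### A.1 Definitions

Let $P$ be a partial order on at most $n$ elements, where $n\ge2$, and let $f:L(P)\to\mathbb Z$. We regard total orders as words. A signed sum *for* $f$ need agree with $f$ only on $L(P)$.

A *swap* exchanges two adjacent incomparable elements. Any two linearizations are connected by swaps, as one sees by bubble-sorting one into the other.

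Suppose that a word $w$ occurs contiguously in some linearization. *Gluing* $w$ into one element gives a partial order $P/w$. Let $T[w]$ be the result of substituting $w$ for that element in $T$. Then $T\in L(P/w)$ exactly when $T[w]\in L(P)$. The function $T\mapsto[E](T[w])$ is zero if $w$ violates a pair of $E$. Otherwise it is the term obtained by dropping the pairs inside $w$ and renaming the rest.

We use three operations.

- **Restriction.** For incomparable $x,y$, the function $f|_{xy}$ is $f$ on the linearizations with $x$ before $y$. Terms containing $(y,x)$ can be dropped.
- **Deletion.** For maximal $z$, the function $f_z$ on $L(P-z)$ is $f_z(T)=f(Tz)$. Terms containing a pair $(z,\cdot)$ are dropped, and pairs $(\cdot,z)$ are erased from the others.
- **Difference.** For incomparable $x,y$, both $xy$ and $yx$ occur contiguously in linearizations, and $P/xy=P/yx$. Put
 $$\partial_{xy}f(T)=f(T[xy])-f(T[yx]).$$
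 Terms containing neither $(x,y)$ nor $(y,x)$ cancel. Each other term leaves at most one term.

If $g$ arises from $f$ by restrictions, deletions, and $k$ differences, then

$$g(T)=\sum_{\xi\in\{0,1\}^k}(-1)^{|\xi|}f(T^\xi).\tag{1}$$

Here $T^\xi\in L(P)$ is obtained by undoing the operations in reverse. Each deleted element is appended. The element glued by the $i$th difference $\partial_{xy}$ becomes $xy$ if $\xi_i=0$ and $yx$ otherwise.

Each element of $T$ thus expands into a contiguous *block* of original elements, and the remaining original elements form a *tail*. The order within each block, and within the tail, depends only on $\xi$. For fixed $T$, the relative order of two original elements depends on $\xi$ only if some difference glued their blocks together. It then depends only on the bit for that difference.

A *minor* of $f$ is obtained by zero or more restrictions and deletions. We define *level* inductively.

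- The function $f$ has level 0 if it is zero.
- For $r\ge1$, it has level at most $r$ if, for every minor $g$ and every incomparable pair $x,y$ in the order of $g$, one of $g|_{xy}$, $g|_{yx}$, $\partial_{xy}g$ has level at most $r-1$.

Taking a minor cannot increase the level. The level of a set is that of its indicator function.

### A.2 Level Lemmas

**Length Lemma:** If $f$ has a signed sum of length less than $(3/2)^r$, then $f$ has level at most $r$.

**Proof:** We use induction on $r$. For $r=0$ the sum is empty. For $r\ge1$, take a minor and an incomparable pair $x,y$. The minor has a sum of length $M<(3/2)^r$. Discard terms containing both $(x,y)$ and $(y,x)$, since they are zero.

Suppose that $M_1$ terms contain $(x,y)$, $M_2$ contain $(y,x)$, and $M_0$ contain neither. The three operations give lengths at most $M_0+M_1$, $M_0+M_2$, and $M_1+M_2$. These total at most $2M$, so one of them is less than $(3/2)^{r-1}$. *Q.E.D.*

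The next proof uses a result of Blum and Impagliazzo (1987); see also Buhrman and de Wolf (2002). Suppose that $\{0,1\}^k$ is covered by subcubes, each fixing at most $\mu$ coordinates, and that a Boolean function is constant on each. Then the function has a decision tree of depth at most $\mu^2$.

**Cover Lemma:** Let $f:L(P)\to\{0,1\}$, and let $\lambda\ge1$ be an integer. Suppose that there are at most $2^\lambda$ terms such that every linearization satisfies one of them, and $f$ is constant on the linearizations satisfying each. Then $f$ has level at most $36\lambda^2$.

**Proof:** We follow these original terms through a sequence of operations. A term *links* $x$ to $y$ if it contains a pair whose first member is in the block of $x$ and whose second is in the block of $y$.

Initially every term is live and unmarked. A restriction that puts $y$ before $x$ kills the terms linking $x$ to $y$. A difference on $x,y$ gives one mark to each live term linking them in either direction. A live term with $i$ marks has weight $2^i$. Let $\Phi$ be the total live weight. Restrictions and deletions never increase $\Phi$.

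We claim that if the current function $g$ is nonzero after $k$ differences, then

$$\Phi\ge2^{\sqrt k}.\tag{2}$$

Choose $T$ with $g(T)\ne0$ and put $\varphi(\xi)=f(T^\xi)$. No $T^\xi$ satisfies a dead term, so each satisfies a live one. Let $\mu$ be the greatest number of marks on a live term. For a live term, the set of $\xi$ for which $T^\xi$ satisfies it is either empty or a subcube fixing only coordinates that marked it. These subcubes cover $\{0,1\}^k$, and $\varphi$ is constant on each.

Hence $\varphi$ has a decision tree of depth at most $\mu^2$. If $\mu^2<k$, each leaf has a free coordinate and contributes zero to (1), contradicting $g(T)\neq0$. So $\mu\ge\sqrt k$, which proves (2).

Put $\varepsilon=1/(16\lambda)$. For a current function and an incomparable pair, we *designate* one operation. If the terms linking the pair in some direction have weight at least $\varepsilon\Phi$, designate the restriction that kills them. It multiplies $\Phi$ by at most $1-\varepsilon$. Otherwise designate the difference, which multiplies $\Phi$ by at most $1+2\varepsilon$.

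Consider $36\lambda^2$ designated operations, interspersed with arbitrary restrictions and deletions. Suppose that the final function is nonzero, so that all earlier ones are too. After at most $4\lambda^2$ differences and exactly $\rho$ designated restrictions,

$$\Phi\le2^\lambda e^{\lambda/2}e^{-\varepsilon\rho}<2^{2\lambda}e^{-\varepsilon\rho}.$$

If the number of differences reaches $4\lambda^2$, this contradicts (2) at that moment. Otherwise $\rho>32\lambda^2$ at the end, so $\Phi<1$, again contradicting (2). The final function is therefore zero.

By backward induction on $i$, every function reached after $i$ designated operations has level at most $36\lambda^2-i$. The case $i=0$ is the lemma. *Q.E.D.*

### A.3 Testing for Zero

**Interval Lemma:** Let $a<v$ in $P$, and let $w$ be a linearization of $I=\{x:a\le x\le v\}$. Any $T\in L(P)$ can be turned into a linearization containing $w$ contiguously, using only swaps within the segment of $T$ that originally runs from $a$ to $v$.

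**Proof:** The segment contains $I$. Rearrange it by listing first the elements that are not $\ge a$, then $w$, and then the rest. Keep the existing order within the first and last groups. The first group is downward closed in the segment, and so is its union with $I$. The new arrangement is therefore a linearization of the segment, and it can be reached by swaps. *Q.E.D.*

A *gap condition* $(a,v,W)$, where $a,v\notin W$ are distinct, says that $a$ precedes $v$ and that no member of $W$ lies between them.

**Zero Test Lemma:** Given $P$, a signed sum of length $M$ for $f$, and optionally a gap condition, one can find a $T\in L(P)$ that satisfies the condition and has $f(T)\ne0$, or report that none exists, in time $n^{O(\log(M+2))}$.

**Proof:** Call such a $T$ a witness. If $M=0$ there is none. Given a gap condition, first add $a<v$ to $P$, reporting that there is no witness if this is inconsistent.

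While some incomparable pair $(x,y)$ belongs to at least $M/3$ terms, test $f|_{yx}$ recursively. It has length at most $2M/3$. If it has no witness, add $x<y$ to $P$. When the loop ends, every difference of $f$ has length less than $2M/3$.

*Without a gap condition,* test every difference recursively and evaluate $f$ at one linearization. A witness $T$ for $\partial_{xy}f$ shows that $T[xy]$ or $T[yx]$ is a witness for $f$. If all differences vanish, then $f$ is constant, since swaps connect $L(P)$. The one evaluation then decides the matter.

*With a gap condition,* test $\partial_{xy}f$ recursively for all incomparable $x,y\notin W$, keeping the condition. If $x$ or $y$ is $a$ or $v$, the glued element takes over that role. An order $T$ satisfies this condition exactly when $T[xy]$ satisfies the original one, and likewise for $T[yx]$. A witness for a difference therefore yields a witness for $f$.

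If none is found, swaps between elements outside $W$ preserve $f$ on the orders satisfying the condition. Take $I$ and $w$ as in the Interval Lemma. If $I$ meets $W$, no order satisfies the condition. Otherwise every order $T[w]$ with $T\in L(P/w)$ satisfies it. By that lemma, every order satisfying it can be brought to this form by swaps outside $W$. It thus suffices to test $T\mapsto f(T[w])$ on $L(P/w)$, with no gap condition.

Including this last test, an invocation makes at most $2n^2$ recursive calls, each on a sum of length at most $2M/3$. The recursion has depth $O(\log(M+2))$, and the other work per call is polynomial in $n$ and $M$. *Q.E.D.*

### A.4 The Filter Subroutine

Let $P_j$ be the order on the steps of a depth-$j$ plan that only puts *start* first and *finish* last. Assume $j+2\le n$.

**Filter Lemma:** Let $F$ be a signed sum of length $M$ for a function $L(P_j)\to\{0,1\}$. Let $\chi$ indicate one answer to the question whether $c$ is true at $v$, and suppose that $F\chi$ has level at most $r$. Given the writers of $c$ and their effects on it, but not $r$, one can compute a signed sum for $F\chi$ of length $n^{O(r+1)}$ in time $n^{O(r+\log(M+2))}$. The sum is empty exactly when $F\chi=0$.

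**Proof:** Call the following procedure on $F\chi$ with budgets $b=0,1,2,\dots$ until it succeeds.

> `rebuild`$(g,b)$
>
> 1. If $g=0$, return the empty sum. Otherwise, if $b=0$, fail.
> 2. If the order is total, return the single value of $g$ as copies of $\pm[\emptyset]$.
> 3. Choose a maximal element $z$. Call `rebuild`$(\partial_{zx}g,b-1)$ for each $x$ incomparable with $z$. If all succeed, call `rebuild`$(g_z,b)$ and return the combination (3).
> 4. Otherwise, take an $x$ whose call failed. Try $g|_{zx}$ and $g|_{xz}$ with budget $b-1$, and fail if both fail. If only one succeeds, run the other with budget $b$. Return the combination (4).
>
> If a call with the unchanged budget $b$ fails, so does its caller.

*Correctness.* The combinations are

$$g(T)=g_z(T-z)+\sum_x[\{(z,x)\}](T)\;\partial_{zx}g(T-z),\tag{3}$$

$$g=[\{(z,x)\}]\,g|_{zx}+[\{(x,z)\}]\,g|_{xz}.\tag{4}$$

In (3), $x$ ranges over the elements incomparable with $z$, and it also names the glued element. To verify (3), move $z$ to the end of $T$ by swaps. This is possible because $z$ is maximal. Passing $x$ lowers the value of $g$ by $\partial_{zx}g(T-z)$.

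In both formulas, a bracket vanishes wherever the function it multiplies is undefined. Multiplying a sum by a bracket merely adds one pair to each term. Every returned sum is therefore correct, and it is empty exactly when $g=0$.

*Success.* We show that the procedure succeeds when $g$ has level at most $b$. Use induction on $b$, and then on the number of elements plus incomparable pairs. Calls with budget $b$ are made on proper minors, so they succeed. If the call on $\partial_{zx}g$ fails, that difference has level greater than $b-1$. One of the two restrictions then has level at most $b-1$, and its call succeeds.

*Length.* Each call makes at most one call with the same budget and at most $n+1$ with a smaller one. A chain of calls with the same budget has length at most $n^2$. There are thus $n^{O(r+1)}$ calls in all. Each function encountered involves $k\le r$ differences, so by (1) its values have magnitude at most $2^r$. The output has length $n^{O(r+1)}$.

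*Time.* Step 2 evaluates (1) directly. It remains to implement the test in Step 1, where

$$g(T)=\sum_\xi(-1)^{|\xi|}F(T^\xi)\chi(T^\xi).$$

The step *start* is comparable with everything, so it is never glued. Because of Step 2, it is never deleted. If $v$ lies in a block, let $y$ be the corresponding element. Otherwise adjoin a greatest element $y$ and regard the tail as its block. Let $W$ consist of the elements other than $y$ whose blocks contain a writer of $c$.

Since *start* is in $W$, each $T$ satisfies exactly one gap condition $(a,y,W\setminus\{a\})$ with $a\in W$. Fix $a$ and $\xi$. If the block of $y$ has a writer before $v$, the last writer before $v$ in $T^\xi$ lies in that block. Otherwise it is the last writer in the block of $a$. In both cases $\chi(T^\xi)$ is determined by $a$ and $\xi$.

Under each gap condition, $g$ therefore agrees with an explicit signed sum of length at most $2^rM$. At most $n$ applications of the Zero Test Lemma decide whether $g=0$. Each takes time $n^{O(r+\log(M+2))}$. *Q.E.D.*

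### A.5 Proof of the Time Cost Theorem

Suppose that all stage sets through depth $d$ have level at most $r\ge1$. Every output of `filter` represents a stage set or the empty set, so every stored sum has length $n^{O(r)}$. Each call consequently takes time $n^{O(r\log n)}$, as does extracting a solution.

Every operator choice, and every answer with a nonempty sum, leads to at least one child. There are at most $n\ell$ questions per plan, so there are $O(n\ell)$ calls per generated node. The total time is

$$|tree_{SP}|\cdot\ell^{O(1)}\,2^{O(r\log^2n)}.\tag{5}$$

A stage set $S$ of depth $j$ is a disjoint union of sets $S_h$. A best disjoint strategy thus gives it a sum of length at most $s'$. By the Length Lemma we may take $r=O(\log s')$. Since $|tree_{SP}|\le s'$, the second bound follows.

For the first bound, take a strategy $\mathcal A$ of size $s$. We find terms that cover $L(P_j)$, each lying entirely inside or entirely outside $S$. An order in $S$ satisfies some $U\in\mathcal A_h$ with $S_h\subseteq S$.

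Now let $T\notin S$, and write $T_i$ for $T$ with the steps numbered above $i$ removed. Consider the first point at which $T_0,T_1,\dots,T_j$ departs from the record defining $S$. There are two cases.

- *Step $i$ is in a position that TO does not allow.* Suppose the record inserts it for precondition $c$ of $v$. Then $T$ satisfies $\{(v,i)\}$, or it satisfies $\{(i,w),(w,v)\}$ for some previously inserted deleter $w$ of $c$. No member of $S$ satisfies such a term, and there are at most $n^2$ such terms.
- *$T_i$ is a TO plan whose history $h$ contains an answer different from the record.* Then $T_i\in L(U)$ for some $U\in\mathcal A_h$. Any $T'\in L(P_j)$ satisfying the pairs of $U$ has $T'_i\in S_h$, and so lies outside $S$.

We have used at most $s+n^2$ terms. Each depth contributes a history, so $n\le s+1$. The Cover Lemma gives $r=O(\log^2s)$. Substituting this and $|tree_{SP}|\le s$ into (5) proves the first bound. *Q.E.D.*

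### A.6 Proof of the Separation Theorem

This proof and the next use a common construction. There are $N$ *main* operators. Each adds a goal of its own, which is initially false. Each also requires and deletes a *token* of its own, which is initially true and which no operator adds. The priority rule examines tokens, then these goals, then *precedence* conditions, and then *test* conditions. Propositions are initially false unless stated otherwise.

There is one history at each depth below $N$. At depth $N$ every main operator occurs once, and all orders of $L(P_N)$ arise. Repairing a precedence or test condition inserts a second copy of a main operator. The later copy then lacks its token, so the child is a dead end. Each such operator choice gives at most two children, distinguished by the order of the copies.

For the separation, the main operators are $X_1,\dots,X_{2t}$ and $Z_{ij}$ for $1\le i<j\le t$. Their further conditions are as follows.

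- *Precedence.* $X_i$ adds $p_i$, which is required by $X_{i+1}$ and by each $Z_{ij}$, where these exist. For $j\le t$, the proposition $q_j$ is initially true, required by each $Z_{ij}$, and required and deleted by $X_{t+j}$.
- *Tests.* For $i\le t$, the proposition $c_i$ is initially true, required and deleted by $X_i$, and required by $X_{t+i}$. The operator $Z_{ij}$ adds $c_i$ and $c_j$.

One further operator, with no preconditions or deletions, adds a final goal of lowest priority. Solutions can thus occur only at depth $N+1$, where the tree ends. The bounds on the number and size of the operators are immediate.

*The upper bound.* There are $O(t^2)$ precedence preconditions, each with at most one adding operator. There are $t$ tests that can fail, each with $t-1$ adding operators. So SP has $O(t^2)$ nodes.

At depth $N$, each answer about a precedence condition is constant or is described by one ordered pair. All these conditions hold exactly when

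$$X_1<\dots<X_{2t}\quad\text{and}\quad X_i<Z_{ij}<X_{t+j}\ \text{ for all } i<j.$$

Call this term $E_0$. Under $E_0$, the proposition $c_i$ is false at $X_{t+i}$ exactly when the order satisfies

$$E_i=\{(X_{t+i},Z_{ij}):j>i\}\cup\{(Z_{ji},X_i):j<i\}.$$

For $i<j$, the terms $E_i$ and $E_j$ together require $X_{t+i}<Z_{ij}<X_j$, which contradicts $E_0$. The stage sets reached during the tests therefore have the forms

$$[E_0\cup E_i]\qquad\text{and}\qquad[E_0]-\sum_{i'=1}^{i}[E_0\cup E_{i'}].$$

At depth $N+1$, the allowed positions and the order of the copies only add fixed pairs to each term. Hence $m\le t+1$. The Length Lemma and (5) give time $2^{O(\log^3t)}$.

*The lower bound.* Let $S$ be the set of orders at depth $N$ that pass all precedence and test conditions. They share one history, which selects the final goal.

Assign each pair $\{i,j\}$, with $i<j$, to one of its members uniformly and independently. Form an order satisfying $E_0$ as follows, breaking ties in a fixed way.

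- If the pair goes to $i$, put $Z_{ij}$ between $X_i$ and $X_{i+1}$.
- If it goes to $j$, put $Z_{ij}$ between $X_{t+j-1}$ and $X_{t+j}$.

For either member $e$ of the pair, $Z_{ij}$ lies between $X_e$ and $X_{t+e}$ exactly when the pair goes to $e$. The order is thus in $S$ exactly when every index receives a pair. This has probability at least $1-t2^{1-t}\ge1/2$. In particular, the problem is solvable.

Now let $U$ be a partial order with $L(U)\subseteq S$. It has $X_i<X_{t+i}$ for each $i$. It must also place some adder of $c_i$ between these two steps, since otherwise the Interval Lemma gives a linearization in which $c_i$ fails.

So our random order lies in $L(U)$ only if each index $i$ receives a specified pair. If two specified pairs coincide, this is impossible. Otherwise it has probability $2^{-t}$. Covering $S$ therefore takes at least $2^{t-1}$ partial orders. *Q.E.D.*

### A.7 Proof of the Hardness Theorem

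Given a simple graph with $\nu$ vertices and an integer $k\le\nu$, use the common construction of A.6. The main operators are $X$, together with $Q_{ix}$ and $R_{ix}$ for each $i\le k$ and each vertex $x$.

Say that $(i,x)$ *clashes* with $(j,y)$ if $i=j$ and $x\ne y$, or if $i\ne j$ and $xy$ is not an edge. The further conditions are as follows.

- *Precedence.* $R_{jy}$ adds $p_{jy}$. The operator $Q_{ix}$ requires $p_{jy}$ whenever $(i,x)$ clashes with $(j,y)$.
- *Tests.* $X$ requires each $\alpha_i$, which every $Q_{ix}$ adds. Each $\beta_j$ is initially true and is a goal. It is required and deleted by $X$, and every $R_{jy}$ adds it.

A solution uses each operator exactly once. For each $i$ it has some $Q_{ix_i}$ before $X$ and some $R_{iy_i}$ after $X$. The precedence conditions then imply that no $(i,x_i)$ clashes with any $(j,y_j)$. Hence $x_i=y_i$ for all $i$, and these vertices form a $k$-clique.

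Conversely, given a clique $x_1,\dots,x_k$, call the operators indexed by the pairs $(i,x_i)$ *chosen*. A solution lists the unchosen $R$'s, the chosen $Q$'s, $X$, the chosen $R$'s, and the unchosen $Q$'s. So the problem is solvable exactly when the graph has a $k$-clique.

SP's tree has polynomial size by the discussion in A.6, and $n\le2k\nu+4$. This proves the first assertion.

At depth $N$, each precedence answer is described by one pair. There are $2k$ tests that can fail, and each fails on a single term: either $X$ precedes every $Q_{ix}$ for the given $i$, or $X$ follows every $R_{jy}$ for the given $j$. Depth $N+1$ again only adds fixed pairs. Every stage set is thus a product of terms and at most $2k$ factors of the form $1-[E]$, so $m\le4^k$.

An algorithm with time $\ell^{O(1)}n^{o(\log m)}$ would therefore decide $k$-Clique in time $\nu^{O(1)+o(k)}$. Under ETH, no algorithm decides $k$-Clique in time $f(k)\nu^{o(k)}$ for a computable function $f$ (Chen, Huang, Kanj, & Xia, 2006). *Q.E.D.*
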